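\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\cA{{\cal A}}
\def\cE{{\cal E}}
\def\cO{{\cal O}}
\def\cP{{\cal P}}
\def\mE{{\mathbb E}}
\def\mM{{\mathbb M}}
\def\mR{{\mathbb R}}
\def\mS{{\mathbb S}}
\DeclareMathOperator\Id{Id}
\DeclareMathOperator\diver{div}
\DeclareMathOperator\diam{diam}
\DeclareMathOperator\Leb{Leb}
\DeclareMathOperator\Prob{Prob}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Discrete geodesics along volume preserving maps,\\ through random sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the energy estimate of Mérigot and Mirebeau \cite{MM16} for their discretization of minimal geodesics along volume preserving maps. A competitor is obtained by drawing at random one particle path for each region of the mesh. Its mean action is at most the optimal one, and its lack of incompressibility is controlled by a variance. The argument covers both classical and generalized solutions to Euler's equations, and shows that the original regularity assumption on the pressure is unnecessary.
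\end{abstract}

\section{Introduction}

Let a perfect fluid fill a compact domain $X \subseteq \mR^d$, that is, the closure of a bounded connected open set. Its velocity $v$, tangent to the boundary, and its pressure $p$ obey Euler's equations
\begin{align*}
\partial_t v + (v\cdot \nabla) v &= -\nabla p, & \diver v &= 0.
\end{align*}
We dilate $X$ to unit volume, write $\Leb$ for the Lebesgue measure on $X$ and $\|\cdot\|$ for the $L^2(X)$ norm, and let $\mS \subseteq L^2(X,\mR^d)$ consist of the maps which preserve $\Leb$. Arnold's reading \cite{Arn66} of fluid motions as geodesics leads to a boundary value problem between two configurations $s_*,s^* \in \mS$:
\begin{equation}
\label{eq:Classical}
\inf \left\{ \int_0^1 \|\dot s(t)\|^2 dt;\ s : [0,1] \to \mS,\ s(0)=s_*,\ s(1)=s^* \right\}.
\end{equation}
Brenier \cite{Bre89} relaxed it by taking as unknown a \emph{generalized flow}, namely a probability measure on $\Omega := C^0([0,1],X)$. With $\cA(\omega) := \int_0^1 |\dot\omega|^2$ the action of a path, $e_t(\omega) := \omega(t)$, and $\#$ the push-forward, the relaxed problem reads
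\begin{align}
\label{eq:Relaxed}
d^2(s_*,s^*) &:= \min_{\mu \in \Prob(\Omega)} \int_\Omega \cA \, d\mu, &
\text{subject to }&
\begin{cases}
(e_0,e_1)\#\mu = (s_*,s^*)\#\Leb,\\
e_t\#\mu = \Leb \text{ for all } t \in [0,1].
\end{cases}
\end{align}
We suppose that this value is finite, since the estimates below are otherwise void.

\subsection{Discrete problem and main results}

For each $N \geq 1$, fix a partition $\cP_N = (P_j)_{j=1}^N$ of $X$ whose regions have volume $1/N$ and diameter at most $C_\cP N^{-\frac 1 d}$. Let $\mM_N$ be the space of maps $X \to \mR^d$ which are constant on each region, and let $d_\mS(m) := \inf_{s \in \mS} \|m-s\|$. The scheme of Mérigot and Mirebeau \cite{MM16}, also presented in \cite{Mir15,Mer17}, is
\begin{equation}
\label{eq:Discrete}
\cE(T,N,\lambda) := \min_{m \in \mM_N^{T+1}} T \sum_{0 \leq i<T} \|m_{i+1}-m_i\|^2
+ \lambda \biggl( \|m_0-s_*\|^2 + \|m_T-s^*\|^2 + \sum_{0<i<T} d_\mS^2(m_i) \biggr).
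\end{equation}
The geometry of $X$ and $\cP_N$ is left implicit in \cite{MM16}, where equation (12) takes for granted the Poincaré inequality
\begin{equation}
\label{eq:Poincare}
\int_P |f-f_P|^2 \leq C \diam(P)^2 \int_P |\nabla f|^2, \qquad f \in H^1(X),
\end{equation}
with $f_P$ the mean of $f$ on $P$, uniformly over $P \in \cP_N$ and $N \geq 1$. We work either under this same convention or, at the reader's choice, with arbitrary regions in a domain with Lipschitz boundary.

Our purpose is to prove the following statement, which contains \cite[Theorem 1.1]{MM16}.\footnote{Numbers refer to the arXiv version. The leading term is misprinted there as $d(s_*,s^*)$ in the statement, and is $d^2(s_*,s^*)$ in the proofs.}

\begin{theorem}
\label{th:Main}
Let $s_*,s^* \in \mS$. Uniformly over the integers $T,N \geq 1$ and over $\lambda \geq 0$, one has
\begin{equation}
\label{eq:Main}
\cE(T,N,\lambda) \leq d^2(s_*,s^*) + \cO(T h_N^2 \lambda)
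\end{equation}
in each of the following situations.
\begin{itemize}
\item (Classical estimate) Problems \eqref{eq:Classical} and \eqref{eq:Relaxed} have the same value, some minimizer $s$ of \eqref{eq:Classical} lies in $L^\infty([0,1],H^1(X))$, and $h_N = N^{-\frac 1 d}$.
\item (Relaxed estimate) The maps $s_*^{-1}$ and $s^*$ are Lipschitz on $X$, or more generally $s_*,s^* \in H^1(X)$, and $h_N = N^{-\frac 1 {2d}}$.
\end{itemize}
\end{theorem}

The relaxed estimate of \cite{MM16} additionally requires $\nabla p$ to be Lipschitz, and has an extra factor $\sqrt{\ln N}$ in $h_N$ when $d=1$. Its proof approximates an optimal flow $\mu$ \emph{in the space of paths}. The equation $\ddot\omega = -\nabla p(t,\omega)$ bounds the box dimension of the support of $\mu$, which in turn bounds its quantization error. An optimal quantizer is then shown to exist and to consist of barycenters, and its atoms are assigned to the regions of $\cP_N$ by a further transport problem. Quantization also underlies later analyses of related schemes, for mean field games \cite{Sar20} and for multimarginal transport \cite{CMN26}.

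All these steps can be skipped, because the incompressibility penalties in \eqref{eq:Discrete} look at the particles \emph{one time at a time}. For each $j$ we follow one particle, picked at random among those labelled by $P_j$. The mean action is then the right one, and each path comes already attached to its region. At any given time the $N$ positions are independent, and their laws average to $\Leb$, so that one only has to estimate an empirical measure in $\mR^d$.

The tools are borrowed. Replacing an average with a random sample is Maurey's empirical method \cite{Pis81}, here in the stratified form familiar from Monte Carlo integration. We estimate the empirical measure by sorting along a Hilbert curve, a coupling used in \cite{BJGR19}, whose rate $N^{-\frac 1 {2d}}$ for identically distributed points appears in \cite{LMXY22}. What we have not seen elsewhere is the use of sampling, in place of quantization, to bound \eqref{eq:Discrete}.

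Any better estimate of the empirical measure improves the theorem. We record one consequence, which plays no role in the proof of Theorem \ref{th:Main}: if $d \geq 3$, generalized flows enjoy the classical rate, whatever their dimension.

\begin{proposition}
\label{prop:Refined}
Assume that $X$ has a Lipschitz boundary and that $s_*,s^* \in H^1(X)$. Then \eqref{eq:Main} holds with $h_N = N^{-\frac 1 d}$ if $d \geq 3$, and with $h_N = N^{-\frac 1 2}\sqrt{1+\ln N}$ if $d=2$.
\end{proposition}

\paragraph{Outline.} The random competitor is built in \S\ref{subsec:Chain}. Theorem \ref{th:Main} follows in \S\ref{subsec:Classical} (Classical estimate) and \S\ref{sec:Relaxed} (Relaxed estimate), and Proposition \ref{prop:Refined} in \S\ref{sec:Refined}. The constants $c,C>0$ may change from line to line, and depend only on $X$, on $C_\cP$, and on the constant in \eqref{eq:Poincare} when it is assumed.

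\section{Classical analysis}

We describe in \S\ref{subsec:Chain} the construction common to both estimates, and apply it in \S\ref{subsec:Classical} to a classical minimizer.

\subsection{A random chain of piecewise constant maps}
\label{subsec:Chain}

\begin{definition}
A \emph{labelled flow} is a random pair $(\xi,\omega) \in X \times \Omega$ such that $\xi$ has law $\Leb$, the law of $\omega$ minimizes \eqref{eq:Relaxed}, and almost surely $\omega(0)=s_*(\xi)$ and $\omega(1)=s^*(\xi)$.
\end{definition}

Given a labelled flow, draw independent pairs $(\xi_j,\omega_j)$, $1 \leq j \leq N$, the $j$-th one having the law of $(\xi,\omega)$ conditioned on the event $\xi \in P_j$. Our competitor is
\begin{equation}
\label{eq:Chain}
m_i(x) := \omega_j(i/T), \qquad x \in P_j,\quad 0 \leq i \leq T.
\end{equation}
The $N$ events are disjoint and have probability $1/N$, hence \emph{the laws of $\omega_1,\dots,\omega_N$ average to the law of $\omega$}. By the Cauchy-Schwarz inequality on each time step,
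\begin{equation*}
\mE \biggl[ T \sum_{0 \leq i<T} \|m_{i+1}-m_i\|^2 \biggr] \leq \frac 1 N \sum_{1 \leq j \leq N} \mE\, \cA(\omega_j) = \mE\, \cA(\omega) = d^2(s_*,s^*).
\end{equation*}
Since a minimum does not exceed a mean value, we get
\begin{equation}
\label{eq:Mean}
\cE(T,N,\lambda) \leq d^2(s_*,s^*) + \lambda \biggl( \mE \|m_0-s_*\|^2 + \mE \|m_T-s^*\|^2 + \sum_{0<i<T} \mE\, d_\mS^2(m_i) \biggr).
\end{equation}
It remains to bound each of these $T+1$ expectations by $\cO(h_N^2)$.

\subsection{Upper estimate of the penalized terms}
\label{subsec:Classical}

The next lemma handles the times at which the position of a particle is a function of its label.

\begin{lemma}
\label{lem:Label}
If $\omega(i/T) = f(\xi)$ almost surely, with $f \in H^1(X)$, then $\mE\|m_i-f\|^2 \leq C N^{-\frac 2 d} \|f\|_{H^1}^2$.
\end{lemma}

\begin{proof}
On $P_j$ one has $m_i = f(\xi_j)$, where $\xi_j$ is uniform in $P_j$. The expectation is therefore the first member of the following inequality, which we claim for all $f \in H^1(X)$:
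\begin{equation}
\label{eq:Oscillation}
N \sum_{P \in \cP_N} \int_P\int_P |f(x)-f(y)|^2 \, dx\, dy = 2 \sum_{P \in \cP_N} \int_P |f-f_P|^2 \leq C N^{-\frac 2 d} \|f\|_{H^1}^2.
\end{equation}
Under \eqref{eq:Poincare} this is immediate. If instead $X$ has a Lipschitz boundary, extend $f$ to $H^1(\mR^d)$ with a comparable norm, and put $\delta := C_\cP N^{-\frac 1 d}$. The first member is at most
\begin{equation*}
N \int_{|z| \leq \delta} \int_{\mR^d} |f(x+z)-f(x)|^2 \, dx\, dz \leq N (2\delta)^d \, \delta^2 \int_{\mR^d} |\nabla f|^2 \leq C N^{-\frac 2 d} \|f\|^2_{H^1}. \qedhere
\end{equation*}
\end{proof}

Let now $s$ be as in Theorem \ref{th:Main} (Classical estimate), and let $K$ be its norm in $L^\infty([0,1],H^1(X))$. The bound $\|s(t)\|_{H^1} \leq K$ holds for \emph{every} $t$, since $s$ is continuous with values in $L^2$ and closed balls of $H^1$ are closed in $L^2$. Take $\xi$ uniform in $X$ and $\omega := s(\cdot,\xi)$. This is a labelled flow, as $\mE\,\cA(\omega) = \int_0^1 \|\dot s\|^2 = d^2(s_*,s^*)$ by Fubini's theorem. The $i$-th expectation in \eqref{eq:Mean} is at most $\mE\|m_i-s(i/T)\|^2 \leq C K^2 N^{-\frac 2 d}$, and the classical estimate follows. This half of the proof is close to the original one, whose competitor is the mean of ours.

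\section{Relaxed analysis}
\label{sec:Relaxed}

In a generalized flow, the label determines the position only at times $0$ and $1$. At the other times we rely on independence, through the following lemma. Here $W_2$ is the quadratic Wasserstein distance.

\begin{lemma}
\label{lem:Empirical}
Let $Y_1,\dots,Y_N$ be independent random points of $X$ whose laws average to $\Leb$, and let $\nu := \frac 1 N \sum_j \delta_{Y_j}$. Then $\mE\, W_2^2(\nu,\Leb) \leq C N^{-\frac 1 d}$.
\end{lemma}

\begin{proof}
Let $H$ be Hilbert's curve, a map from $[0,1]$ onto a cube containing $X$ such that $|H(u)-H(v)| \leq C|u-v|^{\frac 1 d}$, see for instance \cite[\S 2]{HO16}. If $d=1$, we translate $X$ to $[0,1]$ and take $H=\Id$. Set
\begin{align*}
F(u) &:= \nu\bigl(H([0,u])\bigr), & G(u) &:= \Leb\bigl(H([0,u])\bigr).
\end{align*}
The variable $F(u)$ is an average of $N$ independent indicators, and its mean is $G(u)$. Thus $\mE|F(u)-G(u)|^2 \leq 1/N$, and by Jensen's inequality it suffices to prove that
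\begin{equation}
\label{eq:Sorting}
W_2^2(\nu,\Leb) \leq C \left( \int_0^1 |F-G|^2 \right)^{\frac 1 d}.
\end{equation}
Note that $F$ and $G$ are the distribution functions of the images of $\nu$ and $\Leb$ by $x \mapsto \min H^{-1}(x)$, which is a right inverse of $H$. If $F^{-1},G^{-1}$ denote the quantile functions, then $(H \circ F^{-1}, H \circ G^{-1})$ sends the uniform measure on $[0,1]$ to a coupling of $\nu$ and $\Leb$. For $d \geq 2$ this gives
\begin{equation*}
W_2^2(\nu,\Leb) \leq C \int_0^1 |F^{-1}-G^{-1}|^{\frac 2 d} \leq C \left( \int_0^1 |F^{-1}-G^{-1}| \right)^{\frac 2 d} = C \left( \int_0^1 |F-G| \right)^{\frac 2 d},
\end{equation*}
the last two integrals being the area between the graphs of $F$ and $G$. The Cauchy-Schwarz inequality yields \eqref{eq:Sorting}. For $d=1$ one has $G=\Id$, and the coupling costs
\begin{equation*}
\int_0^1 |F^{-1}(v)-v|^2 dv = \int_0^1 |F(u)-u|^2 du.
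\end{equation*}
Indeed both sides are the integral of $2|u-v|$ over the region between the two graphs.
\end{proof}

The second lemma only serves to convert the assumption on $s_*^{-1}$ into one on $s_*$. It is not needed if $s_*=\Id$, which is the case written out in \cite{MM16}.

\begin{lemma}
\label{lem:Inverse}
If $s \in \mS$ is a bijection of $X$ with an $L$-Lipschitz inverse, then $s \in H^1(X)$.
\end{lemma}

\begin{proof}
By compactness $s$ is a homeomorphism, and by invariance of domain it preserves the interior of $X$. Consider a segment $[x,y]$ in this interior, and the $r$-neighborhood $U$ of the curve $s([x,y])$, with $r$ so small that $U \subseteq X$. Let $\beta$ be the volume of the unit ball of $\mR^{d-1}$, with $\beta=1$ if $d=1$. Then
\begin{equation*}
\beta r^{d-1} |s(x)-s(y)| \leq \Leb(U) = \Leb(s^{-1}(U)) \leq \beta (Lr)^{d-1} (|x-y|+2Lr).
\end{equation*}
The first inequality holds because the curve meets every hyperplane which crosses $[s(x),s(y)]$ orthogonally, and the second because $s^{-1}(U)$ lies within distance $Lr$ of $[x,y]$. Letting $r \to 0$ shows that $s$ is locally $L^{d-1}$-Lipschitz in the interior of $X$, hence has a bounded gradient.
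\end{proof}

We now prove Theorem \ref{th:Main} (Relaxed estimate), where by Lemma \ref{lem:Inverse} we may assume that $s_*,s^* \in H^1(X)$. Let $\mu$ minimize \eqref{eq:Relaxed}. If $s_*$ is invertible, draw $\omega$ according to $\mu$ and set $\xi := s_*^{-1}(\omega(0))$. In general, draw $\xi$ uniformly, and then $\omega$ according to the conditional law of $\mu$ given $(e_0,e_1) = (s_*(\xi),s^*(\xi))$. In both cases the first constraint in \eqref{eq:Relaxed} makes $(\xi,\omega)$ a labelled flow. Let $m$ be the chain \eqref{eq:Chain}.

\paragraph{Intermediate times.}
We use the identity $d_\mS(m_i) = W_2(m_i\#\Leb,\Leb)$ of Brenier \cite{Bre91}, on which the scheme itself is based.\footnote{Only the easy inequality $\leq$ is needed. A transport plan splits $\Leb$ into $N$ measures $\rho_j$ of mass $1/N$, the $j$-th one being sent to the value of $m_i$ on $P_j$. Since $\Leb$ has no atoms, some map $s$ sends $\Leb|_{P_j}$ to $\rho_j$ for all $j$. Then $s \in \mS$, and $\|m_i-s\|^2$ is the cost of the plan.}
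The measure $m_i\#\Leb$ is the empirical measure of the independent points $Y_j := \omega_j(i/T)$, whose laws average to $e_{i/T}\#\mu = \Leb$. Hence $\mE\, d_\mS^2(m_i) \leq C N^{-\frac 1 d}$ by Lemma \ref{lem:Empirical}.

\paragraph{Endpoints and conclusion.}
Lemma \ref{lem:Label} applies for $i=0$ with $f=s_*$, and for $i=T$ with $f=s^*$. Inserting all these bounds in \eqref{eq:Mean} gives
\begin{equation*}
\cE(T,N,\lambda) \leq d^2(s_*,s^*) + C\lambda \Bigl( \bigl(\|s_*\|_{H^1}^2 + \|s^*\|_{H^1}^2\bigr) N^{-\frac 2 d} + (T-1) N^{-\frac 1 d} \Bigr),
\end{equation*}
which completes the proof of Theorem \ref{th:Main}. \qed

\begin{remark}[Rough domains]
If $f$ is Lipschitz on $X$, then the first member of \eqref{eq:Oscillation} is $\cO(N^{-\frac 2 d})$ by the diameter bound alone. For Lipschitz $s_*$ and $s^*$, the relaxed estimate thus needs neither \eqref{eq:Poincare} nor any regularity of the boundary.
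\end{remark}

\section{Refined analysis}
\label{sec:Refined}

We obtain Proposition \ref{prop:Refined} from the argument of \S\ref{sec:Relaxed}, by substituting the next lemma for Lemma \ref{lem:Empirical}. The rates are those of random matching \cite{AKT84}, and the proof is a variant of the negative Sobolev norm method of \cite{AST19}.

Let $X$ have a Lipschitz boundary. Let $(\phi_k)_{k \geq 0}$ be an orthonormal basis of $L^2(X)$ made of eigenfunctions of the Neumann Laplacian, with eigenvalues $0=\kappa_0<\kappa_1 \leq \kappa_2 \leq \cdots$. We use Peyre's inequality \cite{Pey18}, in its version for connected Lipschitz domains \cite[Lemma 2.2]{AGT22}: any bounded probability density $\rho$ on $X$ satisfies
\begin{equation}
\label{eq:Peyre}
W_2^2(\rho\Leb,\Leb) \leq C \sup_{\|\nabla \phi\| \leq 1} \langle \rho-1,\phi\rangle^2 = C \sum_{k \geq 1} \frac{\langle \rho,\phi_k\rangle^2}{\kappa_k}.
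\end{equation}

\begin{lemma}
If $X$ has a Lipschitz boundary, then the measure $\nu$ of Lemma \ref{lem:Empirical} satisfies
\begin{equation*}
\mE\, W_2^2(\nu,\Leb) \leq \frac C N \sum_{1 \leq k \leq N} k^{-\frac 2 d}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $k \geq 1$. Some combination $f$ of $\phi_0,\dots,\phi_k$ has unit norm and zero mean on the $k$ regions of $\cP_k$. Then \eqref{eq:Oscillation} gives $2 \leq C k^{-\frac 2 d}(1+\kappa_k)$. Since $\kappa_k \geq \kappa_1>0$, we get Weyl's bound $\kappa_k \geq c k^{\frac 2 d}$.

Let $\rho$ equal $N\nu(P)$ on each region $P \in \cP_N$, so that $W_2(\nu,\rho\Leb) \leq C_\cP N^{-\frac 1 d}$. Let $\Pi$ be the orthogonal projection of $L^2(X)$ onto the scalar functions which are constant on these regions, and let $a_k := \|\Pi\phi_k\|^2$. Then $a_k \leq 1$, and $\sum_{k \geq 0} a_k = N$ is the rank of $\Pi$. For $k \geq 1$, the variable $\langle\rho,\phi_k\rangle = \frac 1 N \sum_j \Pi\phi_k(Y_j)$ has mean $\int_X \phi_k = 0$, and by independence its variance is at most $a_k/N$. By \eqref{eq:Peyre},
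\begin{equation*}
\mE\, W_2^2(\rho\Leb,\Leb) \leq \frac C N \sum_{k \geq 1} a_k k^{-\frac 2 d} \leq \frac C N \sum_{1 \leq k \leq N} k^{-\frac 2 d} + C N^{-\frac 2 d}.
\end{equation*}
We conclude with the triangle inequality, noting that $N^{-\frac 2 d} \leq \frac 1 N \sum_{1 \leq k \leq N} k^{-\frac 2 d}$.
\end{proof}

\begin{remark}[Sharpness]
The scale $h_N = N^{-\frac 1 d}$ cannot be improved in \eqref{eq:Main}. Indeed $N$ balls of radius $cN^{-\frac 1 d}$ cover at most half of the volume of $X$, so that $d_\mS^2 \geq c N^{-\frac 2 d}$ on $\mM_N$. Hence $\cE(T,N,\lambda) \geq c\,T N^{-\frac 2 d}\lambda$, and one lets $\lambda \to \infty$.
\end{remark}

\end{document}
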